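# CONSERVATION LAWS AND BRANCHING BANDITS WITH A BOREL SPACE OF CLASSES: THE PERFORMANCE REGION AND ITS EXTREME POINTS

Claude

*Autonomous unpublished manuscript*

Bertsimas and Niño-Mora proved that, with finitely many job classes, generalized conservation laws describe the performance region exactly, and that its vertices correspond to static-priority policies. We remove the finiteness assumption. If the weights in the laws are bounded above and away from zero, and the performance measures have a common dominating measure, the laws describe the closed convex hull of the region. For branching bandits with a standard Borel space of classes, either uniformly discounted or undiscounted under uniform moment bounds, we prove more: (1) a finite measure is achievable if and only if it satisfies the laws; (2) each extreme point determines a unique, nonrandomized policy, up to the order within a class; (3) if the classes of two jobs on different lines of descent have a joint density, the extreme points are exactly the performances of static-priority policies, and every achievable measure is a mixture of these; (4) without the density condition, both parts of (3) can fail; (5) with the density condition and atomless classes, a single static-priority policy reproduces any achievable values of finitely many bounded linear criteria. The density condition holds for countably many classes, for multiarmed bandits with independent arms, and for queues with Poisson arrivals and Markovian feedback.

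*Key words.* Stochastic scheduling, conservation laws, extended polymatroid, branching bandit, extreme point.

## 1. Introduction.

An index theorem solves a scheduling problem with one linear objective. Side constraints, nonlinear objectives and performance targets require knowledge of everything that policies can achieve. Coffman and Mitrani (1980), Shanthikumar and Yao (1992) and Tsoucas (1991) obtained such descriptions for multiclass queues. Bertsimas and Niño-Mora (1996, Theorem 4) unified them. Under *generalized conservation laws*, one for each set of classes, the performance region is an extended polymatroid whose vertices are achieved by static-priority policies. They verified these laws for the branching bandits of Weiss (1988).

Their proof enumerates permutations of a finite set. In many models, however, the class of a job is a posterior distribution, a vector of features or a real-valued size. Performance is then a measure on the class space, and two questions arise. *Do the laws still decide which measures are achievable? Is the region still generated by priority policies?*

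Earlier work on infinite class spaces follows two lines. The first concerns index optimality. Frostig and Weiss (2016) extended the achievable region proof of Gittins' theorem to countably many states. Niño-Mora (2020) developed partial conservation laws for threshold policies in a restless project with a real state. Wu and Zhou (2013) proved index theorems for open bandit processes with uncountably many states.

The second line concerns infinite-dimensional polymatroids, where all weights equal one. It includes majorization (Ryff (1967), Kleiner, Moldovanu and Strack (2021)), reduced-form auctions (Border (1991)), and submodular functions on $\sigma$-algebras (Lovász (2023), Chen, Liu, Xiao and Zhang (2025), Yu, Zhang and Zhou (2026)). Relatedly, Elmachtoub, Kanoria and Tan (2026) study achievable waiting times for a continuum of customer types. To our knowledge, neither question has been answered for branching bandits on general spaces, where the weights depend on the set of classes.

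Our results are the following.

1. A version of the finite theorem on any measurable class space, for dominated performance measures and weights bounded above and away from zero. It describes the closed convex hull of the region, with an approximation rate that does not involve the number of classes (Theorem 1).
2. An exact description of the region of a branching bandit with standard Borel classes, when the expected discount over one service is bounded away from one. No continuity or compactness of the model is needed (Theorem 3).
3. A characterization of the extreme points of that region. Under a joint density condition they are the performances of static-priority policies (Theorem 4). The condition cannot be dropped (Proposition 1).
4. With the density condition and atomless classes, optimality of *one* static-priority policy under $d$ linear side constraints (Theorem 5). The finite-class results mix up to $d+1$ such policies (Bertsimas, Paschalidis and Tsitsiklis (1995), Denardo, Feinberg and Rothblum (2013)). The theory of atomless Markov decision processes (Feinberg and Piunovskiy (2019)) supplies deterministic stationary policies, but these need not be priority policies.
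5. The same conclusions without discounting, under uniform moment bounds (Theorem 6).

The main new tool is a splicing inequality (Lemma 2). It joins two policies into a third whose slack in every law is controlled by their slacks. This takes the place of the enumeration of permutations.

Section 2 uses a two-job example to show what can fail. Section 3 treats abstract conservation laws, §4 treats branching bandits, and §5 specializes the results. Section 6 concludes.

## 2. Two jobs with a continuum of classes.

Two jobs with unit service times have observed classes $c_1,c_2\in[0,1)$. Fix $0<\beta<1$, and define the performance of a policy by

$$x(S)=P\{\text{the first job served has class in }S\}+\beta P\{\text{the second has class in }S\}.$$

This quantity is smallest when jobs with class in $S$ are served last. Hence

$$x(S)\ge \beta P\{c_1\in S\}+\beta P\{c_2\in S\}+(1-\beta)P\{c_1,c_2\in S\},$$

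with equality for $S=[0,1)$. Theorem 3 will show that these laws characterize achievability, whatever the joint distribution of the classes.

A static-priority policy serves first the job with the larger value of a Borel function $\gamma$ of its class, where ties between different classes must have probability zero. These policies need not generate the region.

**PROPOSITION 1 (AN EXTREME POINT WITHOUT PRIORITIES).** *Let $c_1$ have density $f(i)=2i$, and let $c_2=\sigma(c_1)$, where $\sigma$ is an irrational rotation of $[0,1)$. The performance $x^0$ of always serving job 1 first is an extreme point of the region. It is not the performance of a static-priority policy, nor a mixture of such performances.*

PROOF. Let $q(i)$ be the probability of serving job 2 first when $c_1=i$, and put $\phi=qf$. The density of the resulting performance is

$$x^\phi=x^0+(1-\beta)(\phi\circ\sigma^{-1}-\phi),\qquad 0\le\phi\le f.$$

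If $x^\phi=x^0$, then $\phi$ is constant almost everywhere, by ergodicity. The essential infimum of $f$ is zero, so $\phi=0$. Thus any mixture of policies with performance $x^0$ serves job 1 first almost surely. In particular, $x^0$ is extreme.

A static-priority policy with this behavior would satisfy $\gamma>\gamma\circ\sigma$ almost everywhere. This is impossible, since $\arctan\gamma$ and $\arctan(\gamma\circ\sigma)$ have the same integral. □

The example is of polymatroid type and is in the spirit of the work on measurable flows cited in §1. Its relevant feature here is that $(c_1,c_2)$ has no joint density.

## 3. Conservation laws on a measurable class space.

Let $(\mathcal N,\mathcal B,\mu)$ be a probability space of classes. We identify $L^1(\mu)$ with the finite signed measures that are absolutely continuous with respect to $\mu$, under the total variation norm. Suppose that each admissible policy $u$ has a nonnegative performance measure $x^u\in L^1(\mu)$.

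**DEFINITION 1 (GENERALIZED CONSERVATION LAWS).** Let $0<\delta\le1$. For each $S\in\mathcal B$, let $A^S$ be a measurable function that vanishes off $S$ and satisfies $\delta\le A^S\le1$ on $S$. Let $b(S)$ be a real number, with $b(\emptyset)=0$, and define the *slack*

$$h_S(x)=\int A^S\,dx-b(S).$$

The system satisfies generalized conservation laws if:

(a) $h_S(x^u)\ge0$ and $h_{\mathcal N}(x^u)=0$ for all $u$ and $S$;

(b) for each measurable $\gamma$ with finitely many values, there is a policy $u(\gamma)$ whose slack vanishes on every set $\{\gamma\le\theta\}$.

The associated *extended contra-polymatroid* is

$$\mathscr P=\{x\in L^1(\mu):h_S(x)\ge0\text{ for all }S\in\mathcal B,\ h_{\mathcal N}(x)=0\}.$$

We do not impose $x\ge0$. It follows from the laws, a fact that we need in §4.

The adaptive greedy algorithm of Bertsimas and Niño-Mora (1996) removes one class at each step. We use steps of a fixed length instead.

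**Algorithm $\mathscr{AG}_m$.** The input is a measurable reward $r$ with $|r|\le1$.

*Step 0.* Set $\varepsilon=2/(\delta^2m)$ and $\rho_0=A^{\mathcal N}/\delta-r$.

*Step $q$, for $q=1,\dots,m$.* Set $S_q=\{\rho_{q-1}\ge\varepsilon\}$ and $\rho_q=\rho_{q-1}-\varepsilon A^{S_q}$.

*Output.* The index $\gamma=1/\delta-\varepsilon\sum_{q=1}^m1_{S_q}$.

Let $\mathscr C_m$ be the convex hull of the measures $x^{u(\gamma)}$ for which $\gamma$ has at most $m+1$ values.

**THEOREM 1 (PERFORMANCE REGION UP TO CLOSURE).** *Assume the laws of Definition 1, and put $\eta_m=2b(\mathcal N)/(\delta^3m)$.*

(a) *Every $x\in\mathscr P$ is nonnegative and has distance at most $\eta_m$ from $\mathscr C_m$. Hence $\mathscr P$ is the closed convex hull of the measures $x^{u(\gamma)}$, and also of the performance region.*

(b) *For the output $\gamma$ of $\mathscr{AG}_m$, the policy $u(\gamma)$ maximizes $\int r\,dx^u$ to within $\eta_m$.*

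PROOF. We have $0\le\rho_0\le2/\delta$. The functions $\rho_q$ decrease and remain nonnegative, so the sets $S_q$ decrease. If $\rho_m(i)\ge\varepsilon$, then $i$ lies in every $S_q$, and $\rho_m(i)\le2/\delta-m\varepsilon\delta=0$, a contradiction. Thus $0\le\rho_m<\varepsilon$. For $x\in\mathscr P$,

$$\int r\,dx=\frac{b(\mathcal N)}\delta-\varepsilon\sum_qb(S_q)-\varepsilon\sum_qh_{S_q}(x)-\int\rho_m\,dx.$$

The $S_q$ are lower level sets of $\gamma$, so their slacks vanish at $y=x^{u(\gamma)}$. Also $\|y\|\le b(\mathcal N)/\delta$. Therefore

$$\int r\,dx-\int r\,dy\le\eta_m+\varepsilon\|x^-\|.\tag{1}$$

The reward $r$ was arbitrary. By the Hahn–Banach theorem, the right side of (1) bounds the distance from $x$ to $\mathscr C_m$. Letting $m\to\infty$ shows that $x$ is a limit of nonnegative measures, so $x^-=0$. Both assertions follow, since $\mathscr P$ is closed, convex and contains the region. □

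REMARK. If $\mathcal N$ is finite, positive weights can be scaled to satisfy our bounds, and each $u(\gamma)$ can be chosen among the finitely many static-priority policies. The convex hull is then already closed. We recover the description of the region by the laws (13)–(14) in Theorem 4 of Bertsimas and Niño-Mora (1996).

## 4. Branching bandit problems.

### 4.1. *The model.*

Let $\mathcal N$ be a standard Borel space. The system starts with a random, finite, nonempty list of jobs, whose classes are observed. Job $k$ has a class $c_k$ and a *mark*. The mark consists of a finite service time $v_k\ge0$ and the finite list of classes of its children. It is drawn from a Borel kernel given $c_k$, independently of the earlier generations and of the other jobs in its generation. It is revealed when the job is served, and the children then replace the job.

We sample the whole forest in advance and label jobs by their positions in it, so there are countably many labels. Unused labels receive a dummy mark. Let $T$ be the total service time in the forest.

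An admissible policy serves one job at a time, without idling or preemption. Each choice is a measurable function of the initial list, the marks revealed so far, and a random *seed* independent of the forest. Histories always include the seed. Given the history at a decision epoch, the subtrees of the jobs present are independent, with laws determined by their classes.

Let $t_k$ be the starting time of job $k$, with $t_k=\infty$ if it is never served. The other jobs present when $k$ starts are said to *wait*. An *$S$-job* is a job with class in $S$.

A policy is *orderly* if it serves each class first come, first served, with list order breaking ties among siblings and among initial jobs.

**DEFINITION 2 (STATIC-PRIORITY POLICY).** An orderly policy is a static-priority policy if there is a Borel function $\gamma:\mathcal N\to\mathbb R$ such that, almost surely, each job started has a strictly larger value of $\gamma$ than every waiting job of another class.

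Every injective Borel $\gamma$ defines such a policy. Since $\mathcal N$ is standard Borel, the order given by a Borel function with finitely many values can be refined to one given by an injective Borel function.

We take $\mu$ to be a probability measure with the same null sets as $\sum_kP\{k\text{ exists},\ c_k\in\cdot\}$.

### 4.2. *Discounted branching bandits.*

Fix a discount rate $\alpha>0$.

**ASSUMPTION 1.** *There is $\beta<1$ such that $E[e^{-\alpha v}\mid\text{class }i]\le\beta$ for all $i\in\mathcal N$.*

The performance measure is

$$x^u(S)=E\sum_ke^{-\alpha t_k}1\{c_k\in S\}.$$

Counting completions instead of starts only multiplies $x^u$ by a fixed positive function of the class. We have $x^u\ll\mu$. At a decision epoch $t$, the conditional expectation of $\sum e^{-\alpha t_k}$ over all jobs not yet started is at most $e^{-\alpha t}/(1-\beta)$.

#### 4.2.1. *Conservation laws.*

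Fix a Borel set $S$. The *cluster* of a job with class outside $S$ consists of that job and all descendants reached from it without meeting an $S$-job. The cluster of an $S$-job is empty. Let $\psi^S(i)$ be the expectation of $e^{-\alpha V}$, where $V$ is the total service time in the cluster of a class-$i$ job. Then $\psi^S=1$ on $S$ and $\psi^S\le\beta$ off $S$. Define

$$A^S(i)=\psi^S(i)-E\Big[e^{-\alpha v}\prod_{\text{children }k}\psi^S(c_k)\,\Big|\,\text{class }i\Big],$$

$$b(S)=E\prod_{\text{initial }k}\psi^S(c_k)-Ee^{-\alpha T}.$$

The function $A^S$ vanishes off $S$ and lies in $[1-\beta,1]$ on $S$. Up to normalization, these are the coefficients of Bertsimas and Niño-Mora (1996, Proposition 6). We need an exact formula for the slack.

Let $V_k$ be the total service time in the clusters of the jobs waiting when $k$ starts. Let $\Pi_k$ be the product of $\psi^S$ over the classes of those jobs. Thus $\Pi_k$ is the conditional expectation of $e^{-\alpha V_k}$ given the history at that epoch.

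**THEOREM 2 (CONSERVATION LAWS AND THEIR SLACK).** *Under Assumption 1, for every policy $u$ and Borel set $S$,*

$$h_S(x^u)=E\sum_ke^{-\alpha t_k}A^S(c_k)(1-\Pi_k)=E\sum_ke^{-\alpha t_k}A^S(c_k)(1-e^{-\alpha V_k}).\tag{2}$$

*The slack is zero if and only if, almost surely, $u$ never starts an $S$-job while a job with class outside $S$ waits. In particular, Definition 1 holds with $\delta=1-\beta$, and each $u(\gamma)$ may be taken to be the static-priority policy of an injective function.*

PROOF. Let $\tau_m$ be the time of the $m$th completion, with $\tau_0=0$. Put $M_m=e^{-\alpha\tau_m}\prod\psi^S(c_k)$, where the product is over the jobs then present. Keep $M_m$ constant once the system is empty. If job $k$ is served next, the conditional expectation of $M_m-M_{m+1}$ is $e^{-\alpha t_k}A^S(c_k)\Pi_k$.

On a finite forest, $M_m$ eventually equals $e^{-\alpha T}$. On an infinite forest, Assumption 1 gives $\tau_m\to\infty$ almost surely, so again $M_m\to e^{-\alpha T}$. Summing over $m$ yields

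$$b(S)=E\sum_ke^{-\alpha t_k}A^S(c_k)\Pi_k,$$

which is (2). Finally, $\Pi_k=1$ if only $S$-jobs wait, and $\Pi_k\le\beta$ otherwise. □

#### 4.2.2. *The performance region.*

To remove the closure in Theorem 1 we use two standard devices: the sequence form of a strategy (von Stengel (1996)), and weak compactness of randomized decisions (Baxter and Chacon (1977)).

For a finite sequence $w$ of labels, let $\mathcal F_w$ be generated by the initial list and the marks of the labels in $w$. Write $wk$ for $w$ followed by $k$. Let $e_{wk}$ indicate that $w$ is a feasible service order after which $k$ is present and first in line in its class.

A *plan* is a family $(p_w)$ in $L^\infty(P)$ such that:

- $p_\emptyset=1$;
- $p_{wk}$ is $\mathcal F_w$-measurable and $0\le p_{wk}\le e_{wk}$;
- $\sum_kp_{wk}=p_w$ whenever $w$ is feasible and leaves a job present.

An orderly policy gives a plan, in which $p_w$ is the probability, given the forest, that service begins with $w$. Conversely, a plan is realized by choosing $k$ after $w$ with probability $p_{wk}/p_w$. A plan is *nonrandomized* if every $p_w$ is $\{0,1\}$-valued.

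**LEMMA 1.** *Under Assumption 1, the plans form a convex, compact, metrizable set in the product of the weak-star topologies. Performance is an affine continuous map from this set into $L^1(\mu)$ with its weak topology.*

PROOF. The space $L^1(P)$ is separable, so a countable product of unit balls of $L^\infty(P)$ is compact and metrizable. The constraints on plans are convex. The first two are weak-star closed. For the third, restrict to the event that the jobs present after $w$ form a given finite set. The sum is then finite, so this constraint is closed too.

For Borel $r$ with $|r|\le1$,

$$\int r\,dx^p=\sum_{w,k}E\big[p_{wk}e^{-\alpha\tau_w}r(c_k)\big],\tag{3}$$

where $\tau_w$ is the total service time of $w$. Each term is linear and continuous in $p$. Decisions after the $m$th contribute at most $\beta^m/(1-\beta)$.

Each forest has only finitely many feasible sequences of length at most $m$. Hence some fixed finite family contains all of them outside an event of probability less than $\eta$. The other sequences of length at most $m$ contribute at most $m\eta$, uniformly in $p$. Thus (3) is a uniform limit of continuous functions. □

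**THEOREM 3 (EXACT PERFORMANCE REGION).** *Under Assumption 1, a finite nonnegative Borel measure $x$ is the performance of an admissible policy if and only if*

$$\int A^S\,dx\ge b(S)\quad\text{for all Borel }S,\qquad\int A^{\mathcal N}dx=b(\mathcal N).\tag{4}$$

*The policy can be taken to be orderly. The performance region equals $\mathscr P$ and is weakly compact in $L^1(\mu)$.*

PROOF. By Lemma 1, the performances of orderly policies form a convex, weakly compact, and hence closed set. By Theorems 1 and 2, this set contains $\mathscr P$, and $\mathscr P$ contains every performance. It remains to show that (4) forces $x\ll\mu$.

Let $Z_0$ be a $\mu$-null Borel set. Obtain $Z_{m+1}$ from $Z_m$ by adding all classes that have a child with class in $Z_m$ with positive probability. By induction and the definition of $\mu$, every $Z_m$ is $\mu$-null. Let $S$ be the complement of their union.

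Initial jobs are almost surely $S$-jobs, and so are the children of any $S$-job. Hence $b(S)=b(\mathcal N)$ and $A^S=A^{\mathcal N}$ on $S$. Now (4) gives $\int_{S^c}A^{\mathcal N}dx\le0$, so $x(Z_0)=0$. □

#### 4.2.3. *Splicing two policies.*

Run policies $u$ and $u'$ on the same forest. Fix a sequence $w$ and a label $l$, and let $\mathcal G$ be generated by $\mathcal F_w$ and both seeds. Let $H\in\mathcal G$ be an event on which both policies begin with $w$ and job $l$ is present after $w$.

The *splice* $u*_lu'$ follows $u'$ off $H$. On $H$ it follows $u$ until $u$ is about to start $l$. From then on it serves the remaining jobs in the order in which $u'$ serves them. If $u$ never starts $l$, the splice follows $u$ forever.

The splice is admissible. Indeed, the first job in the order of $u'$ that has not yet been served can be found from marks already revealed. That job is present, because it is initial or its parent has been served.

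**LEMMA 2 (SPLICING INEQUALITY).** *Under Assumption 1, with $C=1+(1-\beta)^{-3}$,*

$$h_S(x^{u*_lu'})\le h_S(x^{u'})+C\,h_S(x^u)\qquad\text{for all Borel }S.\tag{5}$$

*Consequently, a face of $\mathscr P$ that contains $x^u$ and $x^{u'}$ also contains $x^{u*_lu'}$.*

PROOF. On $H$, let $R$ be the set of jobs that $u$ serves after $w$ and before $l$. Call the jobs that the splice serves after $R$ *late*. Off $H$, the terms of (2) for the splice are those of $u'$. On $H$, the terms of jobs that are not late are terms of $u$, and they contribute at most $h_S(x^u)$.

Consider a late job $k$. The jobs served before it by the splice are those served before it by $u'$, together with $R$. So $k$ starts no earlier than under $u'$. A job waiting when the splice starts $k$ either also waits when $u'$ starts $k$, or is a child of a job in $R$. In the latter case it was waiting when $u$ started $l$.

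The two forms of a term in (2) have the same conditional expectation at the start of the job. We may therefore use the first form on $H\cap\{c_l\in S\}$ and the second on $H\cap\{c_l\notin S\}$, both of which belong to $\mathcal G$.

*Case 1: $c_l\in S$.* Let $\Pi'_k$ refer to $u'$, and $\Pi^u_l$ to $u$. The description of the waiting jobs gives $\Pi_k\ge\Pi'_k\Pi^u_l$ for the splice. Hence

$$1-\Pi_k\le(1-\Pi'_k)+(1-\Pi^u_l).$$

The first part is covered by the term of $k$ under $u'$. Given the history at the end of $R$, the second part contributes at most $e^{-\alpha t^u_l}(1-\Pi^u_l)/(1-\beta)$ over all late jobs. Since $A^S(c_l)\ge1-\beta$, this is at most $(1-\beta)^{-2}$ times the term of $l$ under $u$.

*Case 2: $c_l\notin S$, and $R$ contains no $S$-job.* Suppose that job $n$ waits when the splice starts $k$, but not when $u'$ does. Let $n'$ be its earliest ancestor not served by $u'$ before $k$. The splice has already served $n'$, so $n'\ne k$, and $n'$ waits when $u'$ starts $k$.

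All jobs on the path from $n'$ to the parent of $n$ lie in $R$, so none is an $S$-job. The cluster of $n$ is therefore contained in that of $n'$. Clusters of distinct waiting jobs are disjoint, so $V_k$ is no larger under the splice than under $u'$. Each late term is covered by the corresponding term of $u'$.

*Case 3: $c_l\notin S$, and $R$ contains an $S$-job.* Let $n$ be the first such job. Given the history when $n$ starts, all subsequent terms of the splice contribute at most $e^{-\alpha t_n}/(1-\beta)$. Job $l$ is then waiting, so the term of $n$ under $u$, in its first form, is at least $(1-\beta)^2e^{-\alpha t_n}$. The late terms thus contribute at most $(1-\beta)^{-3}$ times that term.

Adding the cases proves (5). Now put $\bar x=(x^u+x^{u'})/2$, $y=x^{u*_lu'}$ and $\eta=1/(2C)$. By (5), the signed measure

$$z=(\bar x-\eta y)/(1-\eta)$$

satisfies all the laws, so $z\in\mathscr P$. Since $\bar x=\eta y+(1-\eta)z$, every face containing $\bar x$ contains $y$. □

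**PROPOSITION 2.** *Under Assumption 1, let $F$ be a face of $\mathscr P$. Suppose that $F$ is a single point, or that $F$ is finite-dimensional and $\mu$ is atomless. Then any two orderly policies with performances in $F$, run with independent seeds, almost surely serve the same sequence of jobs. In particular, $F$ is a single point.*

PROOF. Suppose that $u$ and $u'$ differ with positive probability. Then there are $w$ and $j\ne l$ such that

$$H=\{u\text{ begins with }wj,\ u'\text{ begins with }wl\}\in\mathcal G$$

has positive probability. On $H$, let $R$ consist of the jobs that $u$ serves after $w$ and before $l$. Let $R'$ consist of those that $u'$ serves after $w$ and before $j$. Job $j$ is first in line in its class and remains so until it is served. Since $u'$ is orderly, $R'$ contains no job of class $c_j$.

Splice twice on $H$, setting

$$u_1=u*_lu',\qquad u_2=u'*_ju_1.$$

By Lemma 2, both performances lie in $F$. After $w$, policy $u_1$ serves $R$ and then $R'\setminus R$, while $u_2$ serves $R'$ and then $R\setminus R'$. Both then continue in the order of $u'$. Jobs outside $R\cup R'$ therefore have the same starting times under both. This also holds if $R$ or $R'$ is infinite, since then neither policy serves any other job after $w$.

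Jobs in $R\setminus R'$ start no later under $u_1$ than under $u_2$, and $j$ starts at least $v_l$ earlier. Define the random signed measure

$$\Delta=E\Big[\sum_k\big(e^{-\alpha t_k^{u_1}}-e^{-\alpha t_k^{u_2}}\big)1\{c_k\in\cdot\}\,\Big|\,\mathcal G\Big],$$

using a regular conditional distribution. Because $R'$ has no job of class $c_j$,

$$\Delta(\{c_j\})\ge(1-\beta)e^{-\alpha\tau_w}>0\quad\text{almost surely on }H.\tag{6}$$

Let $L$ be the linear span of $F-F$. We can perform the same two splices on any $H'\in\mathcal G$ contained in $H$. This gives $E[1_{H'}\Delta]\in L$ for all such $H'$.

Choose a basis $z_1,\dots,z_d$ of $L$ and bounded Borel functions $f_1,\dots,f_d$ dual to it. For each Borel $B$, the $\mathcal G$-measurable variable

$$\Delta(B)-\sum_sz_s(B)\int f_s\,d\Delta$$

integrates to zero over every $H'$, so it vanishes almost surely on $H$. Letting $B$ range over a countable generating algebra shows that $\Delta\in L$ almost surely on $H$. But either $L=\{0\}$, or every measure in $L$ is atomless. Both alternatives contradict (6).

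The last assertion follows because each point of $F$ is achieved by an orderly policy. □

#### 4.2.4. *Extreme points.*

The next condition excludes the example of §2. It does not require a density for the joint law of a job's class and its ancestor's class, so deterministic transitions are allowed.

**ASSUMPTION 2.** *For any two distinct labels $j,l$, neither an ancestor of the other, the law of $(c_j,c_l)$ on the event that both jobs exist is absolutely continuous with respect to $\mu\otimes\mu$.*

A density with respect to any product of $\sigma$-finite measures suffices. Such a law is absolutely continuous with respect to the product of its own marginals, and these are dominated by $\mu$.

We use two classical facts (see Phelps (2001)). Milman's theorem says that if a compact convex set in a locally convex space is the closed convex hull of a subset, then its extreme points lie in the closure of that subset. Choquet's theorem says that if the set is also metrizable, each of its points is the barycenter of a probability measure on its extreme points.

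**THEOREM 4 (EXTREME POINTS).** *Under Assumption 1:*

(a) *A point of $\mathscr P$ is extreme if and only if it is achieved by exactly one plan and that plan is nonrandomized.*

(b) *The performance of every static-priority policy is extreme.*

(c) *If Assumption 2 also holds, every extreme point is the performance of a static-priority policy. Every achievable measure is then the barycenter of a probability distribution on such performances.*

PROOF. (a) Let plans $p,p'$ achieve an extreme point. Given the forest, policies with independent seeds are independent. Proposition 2 therefore gives $p_w(1-p'_w)=p'_w(1-p_w)=0$ for all $w$. Thus $p=p'$, and this plan is nonrandomized.

Conversely, let $x=(y+z)/2$ with $y,z\in\mathscr P$. The average of plans for $y$ and $z$ is a plan for $x$. If it is nonrandomized, the two plans coincide, so $y=z$.

(b) The performance of a static-priority policy has zero slack on each set $\{\gamma\le\theta\}$. Apply Theorem 2 with rational $\theta$. Any orderly policy with the same performance almost surely always starts a job with the largest value of $\gamma$. By induction on the decisions, it coincides with the given policy. Now apply (a).

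(c) Let $x$ be extreme, with plan $p$. By Theorems 1–3 and Milman's theorem, $x$ lies in the weak closure of the performances of injective priority functions. By Lemma 1 and the uniqueness of $p$, there are injective Borel functions $\gamma_n$ whose plans $p^n$ converge to $p$. Since $p_w$ is $\{0,1\}$-valued,

$$E|p^n_w-p_w|=E[p^n_w(1-p_w)]+E[(1-p^n_w)p_w]\longrightarrow0.\tag{7}$$

Replace $\gamma_n$ by its rank function

$$g_n(i)=\mu\{\gamma_n<\gamma_n(i)\}+\tfrac12\mu\{i\},$$

which is nondecreasing in $\gamma_n(i)$. We claim that

$$(\mu\otimes\mu)\{(i,i'):i\ne i',\ |g_n(i)-g_n(i')|\le\varepsilon\}\le4\varepsilon.\tag{8}$$

To see this, draw $i$ from $\mu$, and then draw $U$ uniformly from the interval of length $\mu\{i\}$ centered at $g_n(i)$. Then $U$ is uniform on $[0,1]$. Intervals of distinct classes do not overlap. On the event in (8), two independent copies therefore satisfy $|U-U'|\le2\varepsilon$, which has probability at most $4\varepsilon$.

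Pass to a subsequence along which $g_n$ converges weak-star in $L^\infty(\mu)$ to a Borel function $\gamma$ with values in $[0,1]$. Fix $w,j,l$, and consider

$$G=\{p_{wj}=1,\ l\text{ is present after }w,\ c_l\ne c_j,\ \gamma(c_j)\le\gamma(c_l)\}.$$

There are countably many such events, so it suffices to prove $P(G)=0$.

Put $X_n=g_n(c_j)-g_n(c_l)$. On $G\cap\{p^n_{wj}=1\}$ we have $X_n\ge0$. By (7), $E[1_GX_n^-]\to0$. The laws of $c_j$ and $c_l$ on $G$ are dominated by $\mu$, so also

$$E[1_GX_n]\longrightarrow E[1_G(\gamma(c_j)-\gamma(c_l))]\le0.$$

It follows that $E[1_G|X_n|]\to0$.

On the other hand, $j$ and $l$ are present together on $G$, so Assumption 2 applies to them. Together with (8), it gives

$$\lim_{\varepsilon\downarrow0}\ \sup_nP(G\cap\{|X_n|\le\varepsilon\})=0.$$

These two conclusions force $P(G)=0$. Thus $p$ is the plan of a static-priority policy with priority function $\gamma$.

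Finally, $L^1(\mu)$ is separable, so $\mathscr P$ is weakly metrizable and Choquet's theorem applies. □

REMARK. Part (c) is related in spirit to the theorem of Hladký, Máthé, Patel and Pikhurko (2015) that limits of dense partial orders can be represented on the real line. Here the additional difficulty is to obtain the strong convergence (7) from extremality of a measure on single classes. Splicing supplies that step.

#### 4.2.5. *Side constraints without randomization.*

**THEOREM 5 (ONE PRIORITY POLICY SUFFICES).** *Suppose that Assumptions 1 and 2 hold and that $\mu$ is atomless. For any policy $u$ and bounded Borel functions $r_1,\dots,r_d$, there is a static-priority policy whose performance $y$ satisfies*

$$\int r_s\,dy=\int r_s\,dx^u,\qquad s=1,\dots,d.\tag{9}$$

*Hence every feasible problem with a bounded linear objective and finitely many bounded linear equality or weak inequality constraints has an optimal static-priority policy.*

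PROOF. The points of $\mathscr P$ satisfying (9) form a nonempty, convex, weakly compact set. Let $y$ be an extreme point of this set. Following Dubins (1962), consider the linear space

$$L=\{z:y\pm\eta z\in\mathscr P\text{ for some }\eta>0\}.$$

If $\dim L>d$, some nonzero $z\in L$ annihilates all the $r_s$, contrary to the choice of $y$. Thus the smallest face of $\mathscr P$ containing $y$, which lies in $y+L$, is finite-dimensional. By Proposition 2 it is $\{y\}$, and Theorem 4(c) applies.

For the last assertion, an optimal policy exists by Theorem 3. Apply (9) to its objective and constraints. □

### 4.3. *Undiscounted branching bandits.*

Let $N$ be the number of jobs in the forest.

**ASSUMPTION 3.** *We have $E[N^2+T^2]<\infty$. There are constants $\delta,K>0$ such that, for every class $i$, the mean service time is at least $\delta$, and the number of jobs and the total service time in the tree of a class-$i$ job have second moments at most $K^2$.*

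We use the performance measure

$$x^u(S)=E\sum_k(T-t_k)1\{c_k\in S\}.$$

This equals a policy-independent measure minus the expected sum of the completion times of $S$-jobs.

For an $S$-job $k$, let $B_k$ be $v_k$ plus the total service time in the clusters of its children. Let $T_k$ be the total service time in its subtree. Put $A^S(i)=E[B_k\mid c_k=i]$ on $S$, and $A^S=0$ elsewhere. With sums over $S$-jobs, put

$$b(S)=\tfrac12E\Big[\Big(\sum_kB_k\Big)^2+\sum_kB_k^2\Big]-E\sum_k\big(B_k-A^S(c_k)\big)T_k.$$

**THEOREM 6 (UNDISCOUNTED PERFORMANCE REGION).** *With these definitions, Theorems 3, 4 and 5 hold with Assumption 3 in place of Assumption 1.*

PROOF. The criterion entered the earlier proofs at four points, which we treat in turn.

*The slack.* When an $S$-job $k$ starts, the remaining work is $T-t_k=V_k+Z_k$. Here $Z_k$ is the sum of $B_n$ over the $S$-jobs $n$ not served before $k$, including $k$. For every order of service,

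$$\sum_kB_kZ_k=\tfrac12\Big[\Big(\sum_kB_k\Big)^2+\sum_kB_k^2\Big].$$

The quantity $Z_k-T_k$ depends only on the subtrees of waiting jobs. Given the history, it is independent of $B_k$. Hence $E\sum_kA^S(c_k)Z_k=b(S)$. All these sums are integrable, being bounded by $T^2+KNT$. We obtain

$$h_S(x^u)=E\sum_kA^S(c_k)\Theta_k=E\sum_kA^S(c_k)V_k,\tag{10}$$

where $\Theta_k$ is the sum of the mean cluster times of the waiting jobs. It is zero if only $S$-jobs wait, and at least $\delta$ otherwise. Also $\delta\le A^S\le K$ on $S$. After division of the laws by $K$, we have Definition 1 and the equality criterion of Theorem 2. The domination argument in Theorem 3 is unchanged.

*Continuity.* In (3), replace $e^{-\alpha\tau_w}$ by $T-\tau_w$. If the labels of the forest lie in a fixed finite set, only finitely many terms occur. The complementary event contributes at most the expectation of $NT$ over that event. This tends to zero as the finite set grows, so Lemma 1 holds.

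*Splicing.* Fix an integer $M$. Modify the splice so that it switches to $u'$ only if at most $M$ jobs were present at each epoch from the end of $w$ through the epoch at which $u$ would start $l$. Otherwise, on $H$, it continues with $u$.

Repeat the proof of Lemma 2 using (10). In Case 1, $\Theta_k\le\Theta'_k+\Theta^u_l$. The extra conditional contribution is at most $MK^2\Theta^u_l$, whereas the term of $l$ under $u$ is at least $\delta\Theta^u_l$. Case 2 is unchanged.

In Case 3, there are late jobs only if at most $M$ jobs are present when the first $S$-job of $R$ starts. The late terms are bounded by $K$ times the product of the remaining number of jobs and the remaining work. By the Cauchy–Schwarz and Minkowski inequalities, their conditional expectation is at most $M^2K^3$. The term of that $S$-job under $u$ is at least $\delta^2$.

Thus (5) holds for the modified splice, with a constant depending on $M$ but not on $S$. Its performance lies in every face containing $x^u$ and $x^{u'}$. The modified and full splices agree on $\{N\le M\}$, so the modified performances converge in norm to that of the full splice. The faces in Proposition 2 are closed, since each is the intersection of $\mathscr P$ with its finite-dimensional affine hull. They therefore contain the performance of the full splice.

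*The atom.* In Proposition 2, use the coefficients $t_k^{u_2}-t_k^{u_1}$ in the definition of $\Delta$. Then (6) becomes $\Delta(\{c_j\})\ge\delta$.

The remaining arguments apply as written. □

## 5. Special cases.

### 5.1. *Multiarmed bandits.*

Consider $J$ independent projects with disjoint standard Borel state spaces, arbitrary Borel transition kernels, independent initial states and discount factor $0<\beta<1$. Each project is a line of unit-length jobs. Two jobs on different lines belong to different projects, so their classes are independent. Assumptions 1 and 2 therefore hold.

For a Borel set $S$ of states of one project, let $\sigma_S$ be the first time $t\ge0$ at which its chain is in $S$, and $\sigma_S^+$ the first such time $t\ge1$.

**COROLLARY 1.** *Finite nonnegative measures $x^1,\dots,x^J$ are the discounted occupation measures of the projects under some policy if and only if*

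$$\sum_{q=1}^J\int_{S_q}\big(1-E_i\beta^{\sigma^+_{S_q}}\big)\,x^q(di)\ \ge\ \prod_{q=1}^JE\beta^{\sigma_{S_q}}$$

*for all Borel sets $S_1,\dots,S_J$, with equality when each $S_q$ is the whole state space. The extreme points are exactly the occupation measures of static-priority policies.*

This extends Proposition 8 of Bertsimas and Niño-Mora (1996). If the state of each project has an atomless distribution after every number of plays, including zero, Theorem 5 applies as well.

### 5.2. *Queues with feedback.*

Consider a busy period of a single-server queue with Poisson arrivals, started by a fixed number of independent customers. Each customer moves through a standard Borel space of classes according to its own independent Markov chain. Service time distributions depend on the class. The children of a service are the returning customer, if any, and the arrivals during that service.

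Jobs on different lines of descent belong to different customers. Sample the paths of all potential customers independently in advance. The event that two given jobs exist then splits into countably many events, on each of which their joint class law is bounded by a product measure. Assumption 2 follows. Hence Theorems 3 and 4 hold in full for this busy period, under Assumption 1 with discounting and under Assumption 3 without it.

### 5.3. *Countably many classes.*

Assumption 2 is automatic when $\mathcal N$ is countable. Under Assumption 1 or 3, Theorems 3 and 4 therefore hold in full, with arbitrary dependence among siblings and among initial jobs.

## 6. Conclusions.

The two parts of the finite theorem behave differently on general class spaces. Under our uniform bounds, conservation laws always determine the performance region of a branching bandit. Static priorities generate that region under a joint density condition, and may fail to do so without it. For abstract systems we have described only the closed convex hull of the region. We leave open a necessary and sufficient replacement for Assumption 2, and the extension to preemptive service in continuous time.

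## References

Baxter, J. R. and R. V. Chacon (1977). Compactness of stopping times. *Z. Wahrsch. Verw. Gebiete* **40** 169–181.

Bertsimas, D. and J. Niño-Mora (1996). Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. *Math. Oper. Res.* **21** 257–306.

Bertsimas, D., I. Ch. Paschalidis and J. N. Tsitsiklis (1995). Branching bandits and Klimov's problem: Achievable region and side constraints. *IEEE Trans. Automat. Control* **40** 2063–2075.

Border, K. C. (1991). Implementation of reduced form auctions: A geometric approach. *Econometrica* **59** 1175–1187.

Chen, Y., Z. Liu, Y. Xiao and J. Zhang (2025). Limit for quotient convergent graph sequence. arXiv:2504.14544.

Coffman, E. G., Jr. and I. Mitrani (1980). A characterization of waiting time performance realizable by single server queues. *Oper. Res.* **28** 810–821.

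Denardo, E. V., E. A. Feinberg and U. G. Rothblum (2013). The multi-armed bandit, with constraints. *Ann. Oper. Res.* **208** 37–62.

Dubins, L. E. (1962). On extreme points of convex sets. *J. Math. Anal. Appl.* **5** 237–244.

Elmachtoub, A. N., Y. Kanoria and J. Y. Tan (2026). Joint service depth and priority design in queueing systems. arXiv:2610.33334.

Feinberg, E. A. and A. Piunovskiy (2019). Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. *SIAM J. Control Optim.* **57** 163–191.

Frostig, E. and G. Weiss (2016). Four proofs of Gittins' multiarmed bandit theorem. *Ann. Oper. Res.* **241** 127–165.

Hladký, J., A. Máthé, V. Patel and O. Pikhurko (2015). Poset limits can be totally ordered. *Trans. Amer. Math. Soc.* **367** 4319–4337.

Kleiner, A., B. Moldovanu and P. Strack (2021). Extreme points and majorization: Economic applications. *Econometrica* **89** 1557–1593.

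Lovász, L. (2023). Submodular setfunctions on sigma-algebras, version 2. arXiv:2302.04704.

Niño-Mora, J. (2020). A verification theorem for threshold-indexability of real-state discounted restless bandits. *Math. Oper. Res.* **45** 465–496.

Phelps, R. R. (2001). *Lectures on Choquet's Theorem*, 2nd ed. Springer, Berlin.

Ryff, J. V. (1967). Extreme points of some convex subsets of $L^1(0,1)$. *Proc. Amer. Math. Soc.* **18** 1026–1034.

Shanthikumar, J. G. and D. D. Yao (1992). Multiclass queueing systems: Polymatroidal structure and optimal scheduling control. *Oper. Res.* **40** S293–S299.

Tsoucas, P. (1991). The region of achievable performance in a model of Klimov. Research Report RC16543, IBM T. J. Watson Research Center.

von Stengel, B. (1996). Efficient computation of behavior strategies. *Games Econom. Behav.* **14** 220–246.

Weiss, G. (1988). Branching bandit processes. *Probab. Engrg. Inform. Sci.* **2** 269–278.

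Wu, X. and X. Zhou (2013). Open bandit processes with uncountable states and time-backward effects. *J. Appl. Probab.* **50** 388–402.

Yu, J., J. Zhang and M. Zhou (2026). Submodular flows and extreme flows on measurable spaces. arXiv:2606.01684.
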